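# A log barrier algorithm for linear feasibility with subquadratic steps, greedy moves and online constraints

Claude

*Autonomous unpublished manuscript*

Chan-Hon-Tong (2020) solves a feasible system $Ax>\mathbf 0$ with $M$ rows by Newton descent on a log barrier $F$, and shows that simplex-like greedy moves can be mixed with the descent. That analysis pays one linear system of order $M$ for each constant decrease of $F$. For systems with at most $M$ variables, this paper lowers the amortized price to $\tilde O(M^{1.529})$ arithmetic operations, after one initial matrix inversion.

The algorithm is deterministic, accepts any number of greedy moves, and also accepts new rows while it runs. If $M$ rows arrive one by one and the final system has margin at least $2^{-L}$, it returns a solution after each arrival in $\tilde O(M^{2.529}L+M\,\mathrm{nnz}(A))$ operations in total. With $\Theta(M)$ variables, cutting plane methods give $\tilde O(M^3L)$. The best worst-case bound for a single system given in advance is not improved.

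**Keywords:** linear programming, log barrier, hybridization, warm start, incremental algorithms

## 1 Introduction

The theory of linear programming has advanced quickly in recent years. Allamigeon et al. (2022) bound the iterations of an interior point method by the lengths of simplex paths. Jiang, Kyng and Zöcklein (2026), following Cohen, Lee and Song (2019), pay essentially one matrix multiplication per bit of accuracy. Recent preprints give strongly polynomial algorithms, with very large exponents (see Li, Tang and Fang, 2026).

These bounds concern one run on a fixed instance. The simplex method has a further virtue: it can resume after its current point has been changed or a constraint has been added. The fastest interior point methods offer no such guarantee, since they must stay near a central path.

Chan-Hon-Tong (2020) obtained part of this flexibility by minimizing one fixed function $F$, a quadratic minus a sum of logarithms. This function also underlies the matrix scaling problem of Khachiyan and Kalantari (1992). His main theorem says that certain greedy moves can be made between Newton steps without harming convergence. If the starting value of $F$ exceeds its minimum by $\Gamma$, the method solves $\tilde O(1+\Gamma)$ linear systems. Path following can reduce the number of steps for a given gap (Dvurechensky and Nesterov, 2024), but each step still solves a full system.

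For arriving constraints, the best general bound known to us comes from the cutting plane method of Jiang, Lee, Song and Wong (2020). It is $\tilde O(M^3L)$ when there are $\Theta(M)$ variables. Much faster incremental barrier methods exist for network flows (van den Brand, Liu and Sidford, 2023; Chen et al., 2024), but they rely on graph data structures.

This paper strengthens the theorem of Chan-Hon-Tong in two ways. A constant decrease of $F$ costs $\tilde O(M^{1.529})$ operations, which is less than one dense matrix-vector product. Moreover, the algorithm accepts new rows and arbitrary moves that do not increase $F$. For $\Theta(M)$ variables, this improves the cutting plane bound by a factor of about $M^{0.471}$ when the rows are sparse or when $L\ge M^{0.471}$.

Several tools are borrowed. Lazy updates of a diagonal scaling go back to Karmarkar (1984). Batching them by rectangular matrix multiplication follows Sankowski (2004) and Cohen, Lee and Song (2019). Counting them over dyadic time windows is explained by Lee and Vempala (2021). The new ingredients are a locally quadratic upper model of $F$, and an averaging step that charges the updates to the decrease of $F$.

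## Notation

$A_i$ is row $i$ of $A$, and $A_E$ is the submatrix with rows in $E$. The number of nonzero entries is $\mathrm{nnz}(A)$. Norms are Euclidean unless indicated, and vector inequalities are componentwise. For a diagonal matrix $D$, $D_i$ is its $i$-th diagonal entry.

Fix $\omega<2.38$ larger than the exponent of matrix multiplication. Two published bounds are used.

- A nonsingular $n\times n$ matrix can be inverted in $O(n^\omega)$ operations (Bunch and Hopcroft, 1974).
- An $n\times\lceil n^{0.529}\rceil$ matrix can be multiplied by a $\lceil n^{0.529}\rceil\times n$ matrix in $O(n^{2.058})$ operations (Le Gall and Urrutia, 2018).

Operations are $+,-,\times,\div$ and comparisons. The notation $\tilde O$ hides powers of $\log(ML(2+\Gamma))$, for the parameters defined next.

## 2 Lazy log barrier algorithm

### 2.1 Homogeneous feasibility with arriving rows

An instance is a matrix $A$ with at most $M$ rows and $N\le M$ columns, where $M\ge2$. Its rows have norm at most 1, and there is a vector $\psi$ with

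$$A\psi\ge\mathbf 1,\qquad \|\psi\|\le 2^L,\qquad L\ge\log_2M .$$

Integer rows can be brought to this form by dividing them by powers of two. Appendix A treats general inequalities.

The algorithm is given $M$, $L$, at least one row, and a positive vector $v^0$ indexed by the given rows. The other rows arrive later. During the run, $A$ denotes the rows received so far, and the task is to find a solution of $Ax>\mathbf 0$. The state is a vector $v>\mathbf 0$, with

$$x(v)=A^Tv,\qquad F(v)=\tfrac12\|A^Tv\|^2-\sum_i\ln v_i .$$

Let $F_0$ be the initial value of $F$, and let $F^*$ be the infimum of $F$ for the final matrix. The **gap** is $\Gamma=\max(0,F_0-F^*)$.

For the final matrix, define the **width** of row $i$ by

$$w_i=\max\{A_iy:\ Ay\ge\mathbf 0,\ \|y\|\le1\}\in[2^{-L},1].$$

If $y$ attains this maximum, then $v_iw_i\le v^TAy\le\|x(v)\|$. Inserting this into $F$ and minimizing over $\|x(v)\|$ gives the lower bound in

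$$-\tfrac M2\ln M-\sum_i\ln\frac1{w_i}\ \le\ F^*\ \le\ \tfrac12+M\ln M. \tag{1}$$

The upper bound holds for $F(\mathbf 1/M)$, whatever rows have been received. So the start $v^0=\mathbf 1/M$ has $\Gamma=O(ML)$.

### 2.2 Greedy improvements and other interruptions

Three kinds of interruption are allowed.

- A **monotone move** replaces $v$ by some $v'\ge v$ with $\|x(v')\|\le\|x(v)\|$.
- A **jump** replaces $v$ by any $v'>\mathbf 0$ with $F(v')\le F(v)$.
- An **insertion** appends a row to $A$.

They are made one at a time and may depend on the whole past of the run. The work of computing and writing a move belongs to the routine that makes it.

The *proper greedy improvements* of Chan-Hon-Tong (2020) are a special case. Let $E$ be the set of rows at which $A_ix$ takes its minimum $e\le0$, and suppose $A_EA_E^Tu=\mathbf 1$ with $u\ge\mathbf 0$. The move adds $lu$ to $v_E$, where $l\ge0$ is such that the rows of $E$ remain minimal. If $e+l>0$, the new point $x'$ is a solution. Otherwise

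$$\|x'\|^2-\|x\|^2=l\,u^TA_E(x+x')=l(2e+l)\,\mathbf 1^Tu\le0,$$

so the move is monotone. The same holds if $E$ and $u$ are defined with another positive scaling of the rows.

### 2.3 Main statement

**Theorem.** *There is a deterministic algorithm for the instances of Section 2.1, with inner state $x=A^Tv$, which accepts interruptions before each of its Newton steps. Whenever it is left to run, it outputs a solution for the rows received so far.*

*Suppose that it receives any number of monotone moves, $q$ jumps, and $r$ inserted rows with $s$ nonzero entries in total. Then it performs*

$$\tilde O\big(M^\omega+M^{1.529}(\Gamma+r)+Ms+M^2q\big)$$

*operations in total. If the entries of $A$ and $v^0$ are dyadic with $O(L)$ bits and $q\le2^L$, numbers of $O(L\,\mathrm{polylog}\,M)$ bits suffice.*

Starting from $v^0=\mathbf 1/M$ and using (1) gives the following.

**Corollary 1.** *Without jumps, and with any number of monotone moves:*

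1. *An instance with $M$ rows given in advance is solved in $\tilde O\big(M^{1.529}\sum_i\log(2/w_i)\big)$ operations.*
2. *If the rows arrive one by one, solutions for all the successive systems are found in $\tilde O(M^{2.529}L+M\,\mathrm{nnz}(A))$ operations in total.*

The next corollary needs no promise of feasibility. It is proved in Appendix A.

**Corollary 2.** *Let $M$ integer inequalities $A_ix\ge b_i$ in $N<M$ variables arrive one by one. Suppose that $M$ and an integer $L\ge\log_2M$ are known, and that all subdeterminants of $(A\ b)$ are at most $2^L$ in absolute value. Then feasibility can be decided exactly after each arrival, in $\tilde O(M^{2.529}L+M\,\mathrm{nnz}(A))$ operations in total.*

**Algorithm.** Set

$$k=\lceil M^{0.529}\rceil,\qquad \Lambda=\lceil\log_2M\rceil,\qquad \gamma=10^{-7},\qquad Z=\max(0,F_0)+ML .$$

Let $X$ be a power of two with $16Z\le X\le64Z$. For a positive diagonal $D$, put

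$$K(A,D)=\begin{pmatrix}D&A\\A^T&-I\end{pmatrix}.$$

This matrix is nonsingular, because negating its second block row gives a matrix with symmetric part $\mathrm{diag}(D,I)$. It is always padded to order $M+N$. A row not yet received is represented by a zero row of $A$, a diagonal entry 1 and a zero right-hand side.

The algorithm stores a matrix $\bar A$, a diagonal $D$, and the explicit inverse $W=K(\bar A,D)^{-1}$. To **install** row $i$ is to set $\bar A_i=A_i$ and $D_i=8/v_i^2$. The initial rows are installed at the start. A row never installed has $\bar A_i=0$ and $D_i=1$. A received row is **stale** if it has never been installed or if $D_iv_i^2\notin[2,32]$.

Round $j=1,2,\dots$ has three parts.

**(a) Refresh.** If more than $k$ rows are stale, install all of them and update $W$. Set $a=v$. The received rows that are not stale at this moment are called **fresh** for the whole round. For a fresh row, define

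$$\sigma_i(t)=\frac1{a_i}-D_i(t-a_i)\qquad\text{for }t\in J_i=\Big[\tfrac{63}{64}a_i,\ \tfrac{65}{64}a_i\Big].$$

Extend $\sigma_i$ continuously to all $t>0$ by keeping $t\sigma_i(t)$ constant on each side of $J_i$. For every other row, including those inserted during the round, let $\sigma_i(t)=1/t$.

**(b) Descent.** Repeat the following.

1. Accept interruptions. An insertion appends the entry $1/X$ to $v$ and to the checkpoints defined in (c). Go to (c) immediately after a jump or after the $k$-th insertion of the round.
2. If more than $k$ fresh rows have $v_i\notin J_i$, go to (c). This is an **overflow**.
3. Let $S$ consist of the received rows that are not fresh and the fresh rows with $v_i\notin J_i$. Put $C_i=8/v_i^2$ on $S$, and $C_i=D_i$ elsewhere. Solve
$$K(A,C)\binom yz=\binom{\sigma(v)+Cv}{\mathbf 0}. \tag{2}$$
4. On the received rows, put $p=y-v$ and $\beta=\max_i|p_i|/v_i$. If $\beta\le10^{-2}$, output $z$ and wait for an insertion or a jump. Otherwise make the **step** $v\leftarrow v+10^{-4}p/\beta$.

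**(c) Averaging.** For each $h=0,\dots,\Lambda$ such that $2^h$ divides $j$, in increasing order, make a **comparison** with $c=v^{j-2^h}$. That is, estimate $F(\frac{v+c}2)-F(v)$ within $\gamma/2$, and replace $v$ by $\frac{v+c}2$ if the estimate is at most $-\gamma/2$.

The resulting state is $v^j$. For each $h$, only the latest $v^j$ with $2^h\mid j$ is stored. These vectors are the **checkpoints**.

### 2.4 Proof

This section uses exact arithmetic. Appendix B proves the claim on precision.

#### 2.4.1 The model lies above $F$

For a fresh row let $\phi_i(t)=-\ln a_i-\int_{a_i}^t\sigma_i$. For the other rows let $\phi_i(t)=-\ln t$. The model of the round is

$$\Phi(v)=\tfrac12\|A^Tv\|^2+\sum_i\phi_i(v_i).$$

**Lemma 1.** *We have $\Phi\ge F$, with equality at the state from which the round starts. For all $t>0$, $\frac12\le t\sigma_i(t)\le\frac32$. Each $\phi_i$ is decreasing and continuously differentiable, and $\phi_i''(t)\le34/t^2$ except at the ends of $J_i$.*

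*Proof.* Only fresh rows need checking. Put $d=D_ia_i^2\in[2,32]$ and $u=t/a_i$. On $J_i$,

$$t\sigma_i(t)-1=-(u-1)(du-1),\qquad 0<du-1\le31.5 .$$

So $|t\sigma_i(t)-1|\le\frac12$, and $t\sigma_i(t)-1$ has the sign opposite to that of $t-a_i$. Both facts persist outside $J_i$. The first shows that $\phi_i$ is decreasing. Integrating $\sigma_i(t)-1/t$ from $a_i$ and using the second gives $\phi_i(t)\ge-\ln t$.

Finally, $t^2\phi_i''(t)$ equals $du^2\le34$ inside $J_i$, and equals $t\sigma_i(t)\le\frac32$ outside. ∎

#### 2.4.2 Each solve gives a solution or decreases the model

**Lemma 2.** *If $\beta\le10^{-2}$, then $Az>\mathbf 0$. Otherwise the step keeps $v$ positive and decreases $\Phi$ by at least $5\gamma$.*

*Proof.* Every received row has $1\le C_iv_i^2\le34$. System (2) says that $z=A^Ty$ and $Az=\sigma(v)-Cp$. If $\beta\le10^{-2}$, then

$$v_iA_iz\ge\tfrac12-\tfrac{34}{100}>0 .$$

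The same equations give $(AA^T+C)p=-\nabla\Phi(v)$. Put $\lambda^2=p^T(AA^T+C)p$, so that $\lambda^2\ge\beta^2$.

Suppose $\beta>10^{-2}$, and let $\theta=10^{-4}/\beta<10^{-2}$. Along the step, each coordinate changes by a relative amount of at most $10^{-4}$. Hence $\phi_i''\le35/v_i^2\le35C_i$ there, and

$$\Phi(v+\theta p)-\Phi(v)\le-\theta\lambda^2+\tfrac{35}2\theta^2\lambda^2\le-\tfrac12\theta\beta^2\le-5\gamma .\qquad∎$$

#### 2.4.3 A solve is cheaper than a dense matrix-vector product

**Lemma 3.** *After $O(M^2)$ operations of preparation per round:*

- *a solve of (2) costs $O(Mk)$;*
- *inserting row $i$ costs $O(Mk+M\,\mathrm{nnz}(A_i))$;*
- *a refresh costs $O(Mk)$ per installed row.*

*Proof.* At most $k$ rows are stale after (a), and at most $k$ are inserted in a round. So $|S|\le3k$, and at most $2k$ received rows have never been installed. Call the latter rows *pending*.

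Let $e_i$ be the coordinate vectors of $\mathbb R^{M+N}$, and put $g_i=\binom{\mathbf 0}{A_i^T}$. Then

$$K(A,C)-K(\bar A,D)=\sum_{i\in S}(C_i-D_i)e_ie_i^T+\sum_{i\text{ pending}}(e_ig_i^T+g_ie_i^T)=UHU^T,$$

where $U$ has the $O(k)$ vectors $e_i,g_i$ of these sums as columns. The Woodbury identity reads

$$(W^{-1}+UHU^T)^{-1}=W-(WU)H\,(I+U^TWUH)^{-1}(WU)^T. \tag{3}$$

The small matrix is nonsingular, since its determinant is a ratio of determinants of two matrices $K$.

When row $i$ arrives, compute $Wg_i$ in $O(M\,\mathrm{nnz}(A_i))$ operations. Compute its inner products with the pending vectors $g_{i'}$ in $O(Mk)$ operations. All entries of $WU$ and $U^TWU$ are then either stored or entries of $W$.

If $i$ is fresh and $i\notin S$, the right-hand side of (2) has entry

$$\sigma_i(v_i)+D_iv_i=1/a_i+D_ia_i,$$

which does not depend on $v$. So the right-hand side is a vector fixed for the round plus a vector supported on $S$. Multiply the fixed vector by $W$ once per round. Applying (3) to the right-hand side then costs $O(Mk+k^\omega)=O(Mk)$.

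In a refresh of $m>k$ rows, use (3) once to install all pending rows. Then use it for the other stale rows in groups of $k$, for which only the diagonal changes. There are $O(m/k)$ groups, and each costs $O(M^{2.058})=O(Mk^2)$ by rectangular multiplication. ∎

#### 2.4.4 Interruptions do not undo progress

At a time when $n$ rows have been inserted, define

$$P(v)=F(v)-n(1+\ln X).$$

Let $f_j$ be the value of $P(v^j)$ at the end of round $j$, with $f_0=F_0$.

**Lemma 4.** *The following hold throughout the run.*

1. *After $t$ steps of round $j$, the state satisfies $P(v)\le f_{j-1}-\gamma t$. In particular, $f_j\le f_{j-1}$.*
2. *Each stored checkpoint $v^j$ satisfies $P(v^j)\le f_j$.*
3. *The state and the checkpoints satisfy $\|A^Tv\|\le X-1$ and $\|v\|_1\le2^LX$.*

*Proof.* We first show that $P(v)\le F_0$ implies the third claim. Put $\rho=\|A^Tv\|$. Then $\|v\|_1\le\psi^TA^Tv\le2^L\rho$, so $\sum_i\ln v_i\le M(L+\rho)$. It follows that

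$$\tfrac12\rho^2\le F_0+M(1+\ln X)+M(L+\rho)\le Z(2+\ln X+\rho).$$

Since $X\ge32$, the assumption $\rho>X-1$ would give $2+\ln X\le\rho$. Then $\rho\le4Z\le X/4$, a contradiction.

Now use induction on time. By the third claim, an insertion increases $F$ at the state and at each checkpoint by at most

$$\ln X+\frac{X-1}X+\frac1{2X^2}\le\ln X+1 .$$

So it increases none of their $P$-values, which proves the second claim. It changes $\Phi$ by the same amount as $F$.

A monotone move does not increase $\Phi$, because the functions $\phi_i$ are decreasing. A step decreases $\Phi$ by more than $\gamma$. The first claim therefore follows from Lemma 1 during (b). A jump ends (b), and neither a jump nor a comparison increases $F$. ∎

Let $R$ be the number of rounds started, and let $\delta$ be $F_0$ minus the final value of $P$. Lemma 4 gives

$$\text{number of steps}\le\delta/\gamma,\qquad \delta\le\Gamma+r(1+\ln X). \tag{4}$$

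By (1), $F_0\le\Gamma+1+M\ln M$, so $\ln X=\tilde O(1)$.

#### 2.4.5 Moving many coordinates decreases $F$

**Lemma 5.** *Consider the comparison of level $h$ in round $j$, and let $v$ be the state just before it. For $0<\eta\le1$,*

$$\#\{i:\ |\ln(v_i/c_i)|\ge\eta\}\le9\eta^{-2}\,(f_{j-2^h}-f_j+\gamma).$$

*Proof.* By Lemma 4, both $P(v)$ and $P(c)$ are at most $f_{j-2^h}$. The quadratic part of $F$ is convex, and

$$\frac{v_i+c_i}{2\sqrt{v_ic_i}}=\cosh\Big(\frac12\ln\frac{v_i}{c_i}\Big).$$

Consequently,

$$P\Big(\frac{v+c}2\Big)\le f_{j-2^h}-\sum_i\ln\cosh\Big(\frac12\ln\frac{v_i}{c_i}\Big).$$

Whether or not the midpoint is accepted, the state after the comparison has $P$-value at most $P(\frac{v+c}2)+\gamma$. The same bound then holds for $f_j$. Every term of the sum is nonnegative, and each counted index contributes at least

$$\ln\cosh(\eta/2)\ge\eta^2/8-\eta^4/192\ge\eta^2/9.\qquad∎$$

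After an overflow, more than $k$ indices satisfy $|\ln(v_i/a_i)|\ge1/65$. Lemma 5 with $h=0$ then gives

$$f_{j-1}-f_j\ge\frac{k+1}{9\cdot65^2}-\gamma\ge\gamma k .$$

Every other completed round contains a jump or $k$ insertions. Hence

$$R\le1+q+\frac rk+\frac{\delta}{\gamma k}. \tag{5}$$

#### 2.4.6 Few rows are installed

**Lemma 6.** *The refreshes make $O(r+\Lambda^5(\delta+R))$ installations in total.*

*Proof.* Put $\eta=1/(4(\Lambda+1)^2)$. Say that a comparison *marks* $i$ if $|\ln(v_i/c_i)|\ge\eta$. For each level $h$, the differences $f_{j-2^h}-f_j$ in Lemma 5 telescope. The total number of marks is therefore at most

$$9\eta^{-2}(\Lambda+1)(\delta+\gamma R)=O(\Lambda^5(\delta+R)).$$

There are at most $r$ first installations of inserted rows. For the others, consider two consecutive installations of row $i$, made at states $v^{j_0}$ and $v^{j_1}$. The row is stale at the second one, so

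$$|\ln(v_i^{j_1}/v_i^{j_0})|>\ln2. \tag{6}$$

Over all rows, at most $MR/2^\Lambda\le R$ such pairs have $j_1-j_0\ge2^\Lambda$. We claim that for every other pair, $i$ is marked in one of the rounds $j_0+1,\dots,j_1$. This proves the lemma, since these ranges are disjoint for a given row.

Suppose $i$ is not marked. Split $(j_0,j_1]$ into at most $2\Lambda$ intervals $(j-2^h,j]$ with $2^h\mid j$ and $h<\Lambda$. For one such interval, just before the comparison of level $h$ in round $j$, $\ln v_i$ is within $\eta$ of $\ln v_i^{j-2^h}$. At most $\Lambda+1$ comparisons remain in that round. None marks $i$, so each changes $\ln v_i$ by at most $\eta$. Summing over the intervals gives

$$|\ln(v_i^{j_1}/v_i^{j_0})|\le2\Lambda(\Lambda+2)\eta<\tfrac12,$$

which contradicts (6). ∎

#### 2.4.7 Total cost

By (4) and (5), there are finitely many steps and rounds. So the algorithm reaches an output whenever it is left to run. That output is a solution by Lemma 2.

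Each output is followed by a wait for an insertion or a jump. Hence there are at most $\delta/\gamma+1+r+q$ solves.

The quadratic part of a comparison costs $O(M^2)$. Its logarithmic part is the logarithm of a product of at most $M$ ratios. By Lemma 4, that logarithm is polynomially bounded in $M$, $L$ and $\Gamma$. Repeated squaring and binary search evaluate it to constant accuracy in $\tilde O(1)$ operations. The same method estimates $F_0$ for the choice of $X$.

With the initial inversion and Lemmas 3 and 6, the total is

$$\tilde O\big(M^\omega+M^2R+Mk(\delta+r+q+R)+Ms\big).$$

Substitute (4) and (5), and use $M^2/k\le Mk=O(M^{1.529})$. This is the bound of the theorem. ∎

## 3 Discussion

### 3.1 Why is inverse maintenance not enough?

Two difficulties arise if a dynamic inverse is simply added to damped Newton descent on $F$.

The first is that the right-hand side of the Newton system changes in every coordinate at every step. Applying even a stored inverse then costs $M^2$. With the model $\Phi$, the right-hand side changes only on $S$. No accuracy is lost that matters here: $\Phi\ge F$ transfers the progress to $F$, and $\sigma>\mathbf 0$ gives a valid stopping test.

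The second is that $t$ damped steps guarantee a decrease of order $t$ only, while the usual estimate lets order $t^2$ coordinates change by a constant factor. Lemma 5 closes this gap. If $m$ coordinates have changed, the midpoint of the old and new states already gains order $m$. The argument does not ask who moved the coordinates, so it covers the interruptions as well.

### 3.2 Comparison with earlier bounds

The table gives operation counts for $N=\Theta(M)$, without logarithmic factors.

| Task | Earlier bound | This paper |
|---|---|---|
| Descent from gap $\Gamma$ with greedy moves | $M^\omega(1+\Gamma)$ (Chan-Hon-Tong, 2020, with fast inversion) | $M^\omega+M^{1.529}\Gamma$ |
| A solution after each of $M$ insertions | $M^3L$ (Jiang et al., 2020) | $M^{2.529}L+M\,\mathrm{nnz}(A)$ |
| One fixed system, worst case | $M^\omega L$, expected (Jiang et al., 2026) | not improved |

The earlier bound in the second line comes from resuming one cutting plane run after each insertion, with a scan of the rows as separation oracle. For $b$-bit integer data, Hadamard's inequality allows $L=\tilde O(Mb)$ in Corollary 2. The cost of exact incremental feasibility then falls from $\tilde O(M^4b)$ to $\tilde O(M^{3.529}b)$ operations.

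For a fixed system, the bound $M^\omega L$ is governed by the smallest width, whereas Corollary 1 charges each row for its own width. If only $m$ widths are below $M^{-O(1)}$, the cost is $\tilde O(M^{2.529}+mM^{1.529}L)$. For $m\le M^{0.4}$ and $L\ge M$, this is polynomially less than $M^2L$, so it beats $M^\omega L$ for every value of $\omega$. When all widths are tiny, the method of Jiang et al. (2026) is faster.

## 4 Conclusion

The log barrier descent of Chan-Hon-Tong can be replaced by one that pays $\tilde O(M^{1.529})$ amortized operations per unit of potential and still accepts unlimited greedy improvements. The same algorithm accepts jumps and new constraints, which gives a polynomial improvement for incremental linear feasibility with $\Theta(M)$ variables.

It remains open whether the price can be lowered to $M^{\omega-1}$, which would match the static worst-case bound. Deletions of rows are also not covered.

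## Appendix A: General linear inequalities

This appendix proves Corollary 2. Put $\varepsilon=4^{-L}$ and consider the homogeneous system

$$t>0,\qquad A_ix+(\varepsilon-b_i)t>0\quad\text{for all received }i. \tag{7}$$

Suppose $Ax\ge b$ is infeasible. By Farkas' lemma, there is $y\ge\mathbf 0$ with $y^TA=0$ and $y^Tb=1$. A basic solution has at most $N+1\le2^L$ nonzero entries, each at most $2^L$ by Cramer's rule. Combining the inequalities (7) with these weights gives $(\varepsilon\|y\|_1-1)t>0$, which is impossible.

Suppose instead that $Ax\ge b$ is feasible. Cramer's rule gives a solution with $\|x\|_\infty\le2^L$. At $(x,1)$, every left-hand side of (7) is at least $\varepsilon$. After its rows are divided by $2^{2L+1}$, system (7) is thus an instance of Section 2.1. It has at most $M+1$ rows and an explicit parameter $O(L)$.

Start the algorithm with the row $t>0$ and insert the others as they arrive. While the inequalities remain feasible, the theorem gives an explicit budget $\tilde O(M^{2.529}L+M\,\mathrm{nnz}(A))$ for all the work so far, and an explicit bound on the length of the numbers. Answer "feasible" when the algorithm outputs a solution of (7). If it exceeds either bound, answer "infeasible" for this arrival and all later ones. The stopping test of Lemma 2 does not use the promise, so every answer is correct. ∎

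## Appendix B: Implementation issues

Assume the last hypotheses of the theorem. Then $F_0$, $\Gamma$ and $X$ are at most $2^{O(L)}$. Even with $\Gamma+1$ in place of $\Gamma$, the counts of Section 2.4 bound the number of solves, insertions, comparisons and updates of $W$ by some $T=2^{O(L)}$.

### Rounding the state

Use a grid of mesh $2^{-B}$ containing $1/X$ and the entries of $v^0$. Round **upward** the result of each step, each accepted midpoint, and each supplied vector when the algorithm next uses it. There are $O(T)$ roundings.

As in Chan-Hon-Tong (2020), upward rounding cannot increase the barrier terms. By Lemma 4, it increases the quadratic term by at most $\xi=2XM2^{-B}$. Choose $B=O(L)$ so that these losses total at most 1, and subtract $\xi$ from $P$ at each rounding.

Lemma 4 then remains true, with $3+\ln X$ in place of $2+\ln X$ in its proof. Bound (4) holds with $\Gamma+1$. A rounded midpoint of two grid points still lies between them in each coordinate, so Lemmas 5 and 6 are unchanged. All coordinates lie in $[2^{-B},2^LX]$ and have $O(L)$ bits.

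### Rounding the inverse

Every matrix $K$ that occurs now satisfies $\|K\|,\|K^{-1}\|\le2^{O(B)}$. For the inverse, this follows from the symmetric part $\mathrm{diag}(D,I)$ noted in Section 2.3. If $W'$ denotes the left-hand side of (3), then

$$(I+U^TWUH)^{-1}=I-U^TW'UH .$$

So the small matrices also have condition number $2^{O(B)}$. By Demmel, Dumitriu and Holtz (2007), an $n\times n$ matrix of condition number $\kappa$ can be inverted to relative error $2^{-B'}$ in $O(n^\omega)$ operations on $O(B'+\log(2\kappa)\,\mathrm{polylog}\,n)$ bits.

Errors in $W$ accumulate only additively, by the backward error argument of Ghadiri, Peng and Vempala (2023). Store a symmetric approximation $\tilde W$, and write $\tilde W^{-1}=K(\bar A,D)+\mathcal E$. Applying (3) exactly to $\tilde W$ leaves $\mathcal E$ unchanged. Evaluating it to absolute accuracy $2^{-B'}$ changes $\mathcal E$ by at most $2^{O(B)-B'}$. Hence $\|\mathcal E\|\le T2^{O(B)-B'}$ throughout, and each solve has error at most $T2^{O(B)-B'}$.

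Lemma 2 has slack in both cases. Its output satisfies $v_iA_iz\ge0.16$, and its step gains $5\gamma$ where only $\gamma$ is used. Moreover, $\Phi$ is $2^{O(B)}$-Lipschitz between $v/2$ and $2v$. For $B'$ a large enough multiple of $L$, the computed output is therefore a solution, and each computed step gains at least $\gamma$. This completes the proof of the theorem. ∎
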